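# A Cube-Root Law for Alternations in Quantum Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution operator of ridge regression is a single quantum singular value transformation (QSVT) of the data matrix $A$. For a general penalty matrix $L$, the algorithm of Chakraborty, Morolia and Peduri switches between the block-encodings of $A$ and $L$ at every step. They ask whether a direct transformation can do better, at least when $A$ and $L$ share their right singular vectors. We determine, up to one logarithmic factor, how many such *rounds* are needed.

Scale the problem so that $\lambda=1$ and $L^TL\succeq I$. Let $K$ be the smaller of the two input normalizations, and let $\xi$ bound $\|[A^TA,L^TL]\|$. We block-encode the solution operator with constant normalization and error $\delta$ in $O(\min\{K,1+(\xi/\delta)^{1/3}\}\log(1/\delta))$ rounds, with a near-optimal number of queries to each input. Without the logarithm, this is a lower bound for every circuit, once the dimension exceeds a polynomial in $K$, $1/\delta$ and the number of queries. Shared singular vectors bring the count down to two rounds, but save at most logarithmic factors in queries.

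Preparing only the solution state with $Q$ queries requires $\Omega(\min\{K,\ \xi^{1/4}+(\xi/\log Q)^{1/3}\})$ rounds in dimension $\mathrm{poly}(Q,K)$. Given a lower bound on the solution norm, we match this trade-off up to polylogarithmic factors whenever $Q$ exceeds a quasi-polynomial threshold.

## 1 Introduction

Regularized linear regression balances two requirements: the model should fit the data, and it should be small in a norm chosen by the analyst. With a data matrix $A$, a penalty matrix $L$ and a parameter $\lambda>0$, one minimizes $\|Ax-b\|^2+\lambda\|Lx\|^2$. The minimizer is
$$x=(A^TA+\lambda L^TL)^{-1}A^Tb .$$

When $L=I$, the map from $b$ to $x$ applies $\sigma\mapsto\sigma/(\sigma^2+\lambda)$ to the singular values of $A$, so one QSVT implements it. For general $L$, Chakraborty, Morolia and Peduri [1] stack $A$ on top of $\sqrt\lambda L$ and invert the stacked matrix. They use polynomials of degree $\widetilde O(\kappa)$, where $\kappa$ bounds its condition number, and every step calls both inputs. In their closing section, they leave open whether the direct approach extends to general $L$. They single out the case of shared right singular vectors and ask whether multivariable QSVT improves the complexity there.

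A natural measure of how direct a circuit is counts its *rounds*, the stretches during which only one of the two matrices is queried. If each matrix is easy to diagonalize on its own, say one diagonal and one circulant, then a whole singular value transformation is a cheap operation, and the number of such transformations is the relevant cost.

In this paper we find the number of rounds as a function of how far $A^TA$ and $L^TL$ are from commuting. It is governed by the cube root of their commutator.

**Organization of the paper:** The rest of Section 1 fixes the problem, reviews related work and summarizes the results. Section 2 describes the model and the facts about QSVT that we use. Section 3 develops the algorithmic primitives, and Section 4 assembles them into algorithms. Section 5 proves the lower bounds, and Section 6 lists open problems.

### 1.1 Regularized regression with almost commuting inputs

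Let $A,L\in\mathbb R^{N\times d}$ have block-encodings $U_A,U_L$ with normalizations $\alpha_A,\alpha_L$. Suppose that $L^TL\succeq\sigma_0^2I$ for a known $\sigma_0>0$, so that $L$ is a *good regularizer* in the sense of [1].

Dividing both $A$ and $\sqrt\lambda L$ by $\sqrt\lambda\sigma_0$ only rescales the solution. We therefore assume throughout that $\lambda=1$ and $L^TL\succeq I$. The normalizations become
$$\alpha=\frac{\alpha_A}{\sqrt\lambda\,\sigma_0},\qquad \beta=\frac{\alpha_L}{\sigma_0},$$
and we take both to be at least $2$. Put
$$K=\min\{\alpha,\beta\},\qquad\kappa=\alpha+\beta .$$
If $\alpha_A=\|A\|$, $\alpha_L=\|L\|$ and $\sigma_0=\sigma_{\min}(L)$, then $\kappa$ is the modified condition number of [1]. After rescaling, write
$$X=A^TA,\qquad Y=L^TL,\qquad H=X+Y,\qquad T=H^{-1}A^T .$$
Then $H\succeq I$ and $\|T\|\le1$. We are promised that
$$\|[X,Y]\|\le\xi .$$
Shared right singular vectors correspond to $\xi=0$. The promise is vacuous at $\xi=\kappa^4$, so we assume $\xi\le\kappa^4$.

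We study two tasks.

* **Transformation.** Block-encode $T$ with constant normalization and error $\delta$.
* **State preparation.** We are also given a unitary $U_b$ preparing a unit vector $b$, with $\|Tb\|\ge p$. Declare success with probability at least $1/2$, and in that case output a state within trace distance $\delta$ of $Tb/\|Tb\|$.

### 1.2 Prior work

Rossi and Chuang [3] introduced multivariable quantum signal processing. Algorithms for functions of commuting operators appear in [4–6]. Ref. [6] also considers a small-commutator promise, and shows that it can fail to improve the normalization of exact circuits. For noncommuting inputs, Low [7] and An et al. [8] use transducers to optimize weighted query costs, including for linear systems. These works concern queries and normalization. Our contribution is the number of rounds, and we do not claim the query counts alone as new.

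Commutator scaling is well understood for product formulas [9], and has been carried over to eigenvalue transformations [10]. Tong, An, Wiebe and Lin [11] precondition a sum of two matrices by inverting one summand. Lemma 8 below adapts their idea. The contrast between commuting and noncommuting summands is also a classical theme of alternating direction methods [12].

Two lower bounds are closest to ours. Wang and Zhang [13] show that efficient quantum linear system solvers need query depth $\Omega(\kappa)$. Depth bounds do not imply round bounds, since one round may be arbitrarily deep. Arjevani and Shamir [14] bound the rounds of classical distributed optimization by giving alternate edges of a path to two parties. We borrow that instance for the $\xi^{1/4}$ term of Theorem 16. Neither work has a commutator promise. To our knowledge, the cube-root law is new in both directions.

### 1.3 Our contributions

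For the transformation task, the optimal number $r$ of rounds satisfies
$$\min\{K,1+(\xi/\delta)^{1/3}\}\ \lesssim\ r\ \lesssim\ \min\{K,1+(\xi/\delta)^{1/3}\}\,\log(1/\delta)$$
(Theorems 10 and 15). The lower bound holds for every circuit with $Q$ queries, in dimension $\mathrm{poly}(Q,K,1/\delta)$. The algorithm makes $\widetilde O(\alpha)$ queries to $U_A$ and $\widetilde O(\beta)$ queries to $U_L$. Up to logarithms, these counts are necessary even for scalar inputs.

Table 1 illustrates the result.

| Commutator $\eta$ | Rounds in [1] | Optimal rounds |
|---|---|---|
| $\eta=0$ | $\widetilde O(\kappa)$ | $2$ |
| $0<\eta\le\kappa^{-4}$ | $\widetilde O(\kappa)$ | $\Theta(1)$ |
| $\kappa^{-4}\le\eta\le\kappa^{-1}$ | $\widetilde O(\kappa)$ | $\Theta(\eta^{1/3}\kappa^{4/3})$ |
| $\eta\ge\kappa^{-1}$ | $\widetilde O(\kappa)$ | $\Theta(\kappa)$ |

*Table 1: The transformation task at small constant error, in large dimension, with $\alpha_A=\alpha_L=\lambda=1$. Here $\eta$ bounds the commutator before rescaling.*

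In this setting, a commutator as small as $1/\kappa$ already makes the stacked-matrix method optimal up to logarithms.

State preparation could be easier, because an algorithm may process many copies of $b$ side by side and postselect. Theorem 16 shows that this helps very little: in dimension $\mathrm{poly}(Q,K)$, even constant error requires
$$\Omega\big(\min\{K,\ \xi^{1/4}+(\xi/\log Q)^{1/3}\}\big)$$
rounds, for $p\le1/(2K)$. Theorem 11 matches this up to polylogarithmic factors when $\log Q\gtrsim\log^3(\kappa/p\delta)$. With polynomially many queries, it comes within an arbitrarily small power of $\kappa/p\delta$. The exponent $1/3$ can thus be lowered to $1/4$, but only with exponentially many queries.

Our algorithm clips the singular values of both matrices at a level $R$ and solves the clipped problem in about $R$ rounds. It then corrects the answer once, as though the matrices commuted. The remaining error is $O(\xi/R^3)$.

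Our lower bounds hide a small instance in a random subspace. We measure how strongly the algorithm's state depends on each hidden direction. During a round, this quantity is almost conserved along every eigenvector of the matrix being queried.

## 2 Preliminaries

### 2.1 Notation and input model

Matrix norms are spectral norms. A *$(\Gamma,\varepsilon)$-encoding* of $M$ is a unitary whose top-left block is $\widetilde M/\Gamma$, where $\|\widetilde M-M\|\le\varepsilon$. The inputs $U_A$ and $U_L$ are black-box $(\alpha,0)$- and $(\beta,0)$-encodings.

**Definition 1 (Rounds).** A circuit is a fixed sequence of input-independent unitaries and queries, which may be inverted or controlled. It has $r$ rounds if it can be cut into $r\ge1$ consecutive pieces, none of which queries both $U_A$ and $U_L$. In state preparation, $U_b$ may be queried anywhere. The total number of queries is denoted by $Q$.

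We use the standard constructions for products, linear combinations and stacking of block-encodings [1, 2]. Rounds add under products. Circuits that act on separate registers, or that are controlled on different values of an index, can be interleaved. Hence a linear combination or parallel repetition of $r$-round circuits needs at most $r+1$ rounds.

### 2.2 Quantum singular value transformation

Let $M=\sum_j\sigma_ju_jv_j^T$. We write $f(M)=\sum_jf(\sigma_j)u_jv_j^T$ for odd $f$, and $f(M)=f(\sqrt{M^TM})$ for even $f$.

**Lemma 2 (Standard tools).** *Let $M$ have an $(a,0)$-encoding with $a\ge1$, and let $0<\varepsilon<1/2$.*

1. *[2, Corollary 18] Let $q$ be a real even or odd polynomial of degree at most $n$, bounded by $B$ on $[-a,a]$. Then $q(M)$ has a $(B,0)$-encoding with $O(n)$ queries. The query sequence depends only on $n$ and the parity, so a control register may select $q$.*
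2. *[2, Lemma 29] For $0<R\le a/2$, there is an even polynomial $\chi$ of degree $O((a/R)\log(1/\varepsilon))$ with $|\chi|\le1$ on $[-a,a]$, $\chi\ge1-\varepsilon$ on $[0,R]$, and $0\le\chi\le\varepsilon$ on $[3R/2,a]$.*
3. *[2, Corollary 67] If $M^TM\succeq I/4$, then $M^+$ has an $(O(1),\varepsilon)$-encoding with $O(a\log(1/\varepsilon))$ queries. On such matrices, $M\mapsto M^+$ is $O(1)$-Lipschitz [15].*
4. *[16, Theorem 8.2] A function that is analytic and bounded by $B\ge1$ on the strip $|\mathrm{Im}\,z|\le R$ is $\varepsilon$-close on $[-a,a]$ to a polynomial of degree $O((1+a/R)\log(B(1+a/R)/\varepsilon))$. Parity can be preserved.*

## 3 Algorithmic Primitives

### 3.1 Treating the inputs as if they commuted

Define
$$F(s)=e^{-sY}e^{-sX},\qquad J_t=\int_t^\infty F(s)\,ds,\qquad E(s)=[X,e^{-sY}]\,e^{-sX}.$$
The integral converges because $Y\succeq I$. For commuting inputs, $F(s)=e^{-sH}$ and $J_t=H^{-1}e^{-tH}$.

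**Lemma 3 (Splitting error).** *We have $HJ_0=I+\int_0^\infty E(s)\,ds$. For every matrix $Z$ and all $s,t\ge0$,*
$$\|E(s)Z\|\le\xi s\,\|e^{-sX}Z\|,$$
$$\|(F(t)-e^{-tH})Z\|\le\int_0^t\|E(s)Z\|\,ds,\qquad \|(J_t-H^{-1}e^{-tH})Z\|\le\int_0^\infty\|E(s)Z\|\,ds .$$
*The same statements hold with $X$ and $Y$ exchanged, which replaces $F$ and $J_t$ by their transposes.*

*Proof.* The first bound follows from
$$[X,e^{-sY}]=-\int_0^se^{-uY}[X,Y]e^{-(s-u)Y}du. \tag{1}$$
Differentiating $F$ gives $F'=-HF+E$. Hence
$$F(t)=e^{-tH}+\int_0^te^{-(t-s)H}E(s)\,ds,\qquad HJ_t=F(t)+\int_t^\infty E(s)\,ds .$$
The remaining claims follow from these identities and $H\succeq I$. The argument is symmetric in $X$ and $Y$. ∎

### 3.2 Clipping the singular values

Fix $R\in[3,\kappa]$. A *clip* is an odd function $c$ such that $c(\sigma)=\sigma$ on $[0,R]$ and $R/3\le c(\sigma)\le\min\{\sigma,2R\}$ for $\sigma>R$. Apply clips, possibly different ones, to $A$ and $L$, and call the results $A_c$ and $L_c$. Put
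$$H_c=A_c^TA_c+L_c^TL_c,\qquad T_c=H_c^{-1}A_c^T,\qquad \Delta_X=X-A_c^TA_c,\qquad \Delta_Y=Y-L_c^TL_c .$$
Since $R\ge3$, we have $H_c\succeq I$ and $\|T_c\|\le1$. The next lemma is the source of the cube root.

**Lemma 4 (Clip and correct).** *Let $t=R^{-2}$, and define*
$$\widehat T=\int_0^tF(s)A^Tds+F(t)T_c+J_t(A-A_c)^T-J_t\Delta_XT_c-J_t^T\Delta_YT_c ,$$
$$G=(I-J_0\Delta_X-J_0^T\Delta_Y)H_c^{-1}.$$
*Then $\|\widehat T-T\|\le15\xi/R^3$ and $\|I-HG\|\le12\xi/R^3$.*

*Proof.* Let $\Pi_X$ be the spectral projector of $X$ onto $(R^2,\infty)$, so that $\Delta_X=\Delta_X\Pi_X$. From $H_c\succeq(R^2/9)\Pi_X$ we get $\|\Pi_XH_c^{-1/2}\|\le3/R$. Both $H_c^{-1/2}$ and $H_c^{-1/2}A_c^T$ are contractions. Therefore
$$\|\Pi_XT_c\|\le3/R,\qquad\|\Pi_XH_c^{-1}\|\le3/R. \tag{2}$$
For $x\ge R^2$ we have $xe^{-sx}\le(R^2+1/s)e^{-sR^2}$. This gives
$$\max\big\{\|e^{-sX}\Delta_X\|,\ R\,\|e^{-sX}(A-A_c)^T\|\big\}\le(R^2+1/s)e^{-sR^2}. \tag{3}$$
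Multiplying by $\xi s$ and integrating,
$$\int_0^\infty\|E(s)\Delta_X\|\,ds\le\frac{2\xi}{R^2},\qquad\int_0^\infty\|E(s)(A-A_c)^T\|\,ds\le\frac{2\xi}{R^3}. \tag{4}$$
The bounds involving $\Pi_X$ and $\Delta_X$ also hold with $X$ and $Y$ exchanged.

Now $T=\int_0^te^{-sH}A^Tds+e^{-tH}T$, and $H(T-T_c)=(A-A_c)^T-(\Delta_X+\Delta_Y)T_c$. Combining the two,
$$T=\int_0^te^{-sH}A^Tds+e^{-tH}T_c+H^{-1}e^{-tH}\big((A-A_c)^T-\Delta_XT_c-\Delta_YT_c\big).$$
Compare this with $\widehat T$ term by term, using Lemma 3, (2), (4) and $\|e^{-sX}A^T\|\le s^{-1/2}$. The five errors are at most
$$\frac{\xi}{R^5},\quad\frac{\xi}{2R^4},\quad\frac{2\xi}{R^3},\quad\frac{6\xi}{R^3},\quad\frac{6\xi}{R^3}.$$
Their sum is at most $15\xi/R^3$.

For the second claim, let $\bar E$ denote $E$ with $X$ and $Y$ exchanged. Lemma 3 gives
$$I-HG=\int_0^\infty\big(E(s)\Delta_X+\bar E(s)\Delta_Y\big)H_c^{-1}\,ds .$$
By (2) and (4), this has norm at most $12\xi/R^3$. ∎

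### 3.3 Implementation by QSVT

**Lemma 5 (Polynomial clips).** *For $a\ge1$ and $0<\varepsilon<1/2$, there are a clip $c$ and an odd polynomial $q$ of degree $O((1+a/R)\log(a/\varepsilon))$ such that $|q-c|\le\varepsilon$ and $|q|\le2R$ on $[-a,a]$.*

*Proof.* If $a\le2R$, take $c(\sigma)=q(\sigma)=\sigma$ on $[-a,a]$. Otherwise, take $\chi$ from Lemma 2(2) with error $\varepsilon/a$, and let $q(\sigma)=\int_0^\sigma\chi$. On $[0,R]$ we have $|q(\sigma)-\sigma|\le\varepsilon$. On $(R,a]$ we have
$$R/3\le R/2-\varepsilon\le q(\sigma)\le\min\{\sigma,\ 3R/2+\varepsilon\},$$
so we may set $c=q$ there. ∎

**Lemma 6 (Encoding the pieces).** *Let $0<\varepsilon<1/2$, and define $n_A=(1+\alpha/R)\log(\kappa/\varepsilon)$ and $n_L=(1+\beta/R)\log(\kappa/\varepsilon)$. For suitable clips, the following hold.*

1. *$T_c$ and $H_c^{-1}$ have $(O(1),\varepsilon)$-encodings with $O(R\log(1/\varepsilon))$ rounds.*
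2. *Each of $\int_0^tF(s)A^Tds$, $F(t)$, $J_t(A-A_c)^T$, $J_t\Delta_X$ and $J_t^T\Delta_Y$ has an $(O(1),\varepsilon)$-encoding with two rounds.*
3. *$J_0\Delta_X$ and $J_0^T\Delta_Y$ have $(O(\kappa^2),\varepsilon)$-encodings with two rounds.*

*Each round makes $O(n_A)$ queries to $U_A$ or $O(n_L)$ queries to $U_L$.*

*Proof.* Take the clips from Lemma 5 with error $(\varepsilon/\kappa)^C$, for a large constant $C$.

For part 1, let $M_c$ be $A_c$ stacked on $L_c$. Stacking the two polynomial approximations gives a two-round $(4R,0)$-encoding of a matrix very close to $M_c$. Since $M_c^TM_c\succeq I$, Lemma 2(3) applies. The left block of $M_c^+$ is $T_c$, and $M_c^+(M_c^+)^T=H_c^{-1}$.

For part 2, $F(t)$ is a product of two Gaussians bounded by $1$. Each of the other operators is an integral of a product, in which $e^{-s\sigma^2}$ is applied to one input and a function $h_s$ to the other. For the first integral, $\sup|h_s|\le s^{-1/2}$ on $0<s\le t$. For the last three, the scalar bound behind (3) gives $\sup|h_s|\le2R^2e^{-sR^2}$ on $s\ge t$. These bounds have integrals $O(1)$.

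Truncate the integrals at $s=O(R^{-2}\log(\kappa/\varepsilon))$ and replace them by sufficiently fine Riemann sums. In this range of $s$, the Gaussians are bounded by $\mathrm{poly}(\kappa/\varepsilon)$ on the strip $|\mathrm{Im}\,z|\le R$. By Lemmas 2(4) and 5, all factors can be replaced by polynomials of degree $O(n_A)$ or $O(n_L)$, with error any fixed power of $\varepsilon/\kappa$.

Now form the linear combination over the nodes, weighting each node by its step size times $\sup|h_s|$. The node register selects the polynomials, so one QSVT of each input suffices. The total weight is $O(1)$.

Part 3 adds the interval $s\le t$, on which $\sup|h_s|\le\kappa^2$. ∎

**Lemma 7 (Two rounds).** *For $0<\varepsilon<1/2$, the operator $T$ has an $(O(1),\xi+\varepsilon)$-encoding with two rounds. It makes $O(\alpha\log(\kappa/\varepsilon))$ queries to $U_A$ and $O(\beta\log(\kappa/\varepsilon))$ queries to $U_L$.*

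*Proof.* Since $Y\succeq I$, identity (1) gives $\|E(s)A^T\|\le\xi\sqrt s\,e^{-s}$. Lemma 3 then yields $\|J_0A^T-T\|\le\xi$.

Encode $J_0A^T$ as in Lemma 6, truncating at $s=O(\log(\kappa/\varepsilon))$ and using a strip of width $1$. To keep the normalization constant, multiply the Gaussian applied to $L$ by $1-\chi$. Here $\chi$ comes from Lemma 2(2) with $R=1/2$ and error $\varepsilon'=(\varepsilon/\kappa)^C$. On the spectrum of $L$, this changes the Gaussian by at most $\varepsilon'$. On all of $[-\beta,\beta]$, the product is at most $2e^{-s/4}+\varepsilon'$. The total weight is therefore $O(1+\int_0^\infty s^{-1/2}e^{-s/4}ds)=O(1)$. ∎

The next lemma needs no commutator promise. It applies the preconditioning idea of [11] to the stacked matrix of [1].

**Lemma 8 (Preconditioning by the larger input).** *For $0<\varepsilon<1/2$, the operator $T$ has an $(O(1),\varepsilon)$-encoding with $O(K\log(1/\varepsilon))$ rounds. It makes $O(\alpha\log^2(\kappa/\varepsilon))$ queries to $U_A$ and $O(\beta\log^2(\kappa/\varepsilon))$ queries to $U_L$.*

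*Proof.* Let $Z\in\{X,Y\}$ belong to the input with the larger normalization, and put $B=2K(Z+K^2I)^{-1/2}$. Let $M$ be $A$ stacked on $L$. Since $H\succeq(Z+I)/2$, we have $(MB)^T(MB)\succeq I$. Also $M^+=B(MB)^+$ and $\|B\|\le2$.

One block of $MB$ is the function $2K\sigma/\sqrt{\sigma^2+K^2}$ of the larger input. The other block is the smaller input times $B$. So both have normalization $O(K)$. The functions involved are analytic on $|\mathrm{Im}\,z|\le K/2$, so degree $O((\kappa/K)\log(\kappa/\varepsilon))$ suffices. Apply Lemma 2(3) to $MB$, multiply by $B$, and take the left block. ∎

If a large normalization is acceptable, the error can be reduced by iterative refinement.

**Lemma 9 (Refinement).** *Let $0<\rho\le1/2$ and let $k\ge1$ be an integer. Then $H^{-1}$ has a $(\kappa^{O(k)},\rho^k)$-encoding with $O(k(1+(\xi/\rho)^{1/3})\log(\kappa/\rho))$ rounds and $\mathrm{poly}(\kappa,k,\log(1/\rho))$ queries.*

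*Proof.* Take $R=\min\{\kappa,\max\{3,(24\xi/\rho)^{1/3}\}\}$. If $R=\kappa$, nothing is clipped and $G=H^{-1}$. Otherwise, Lemma 4 gives $\|I-HG\|\le\rho/2$.

By Lemma 6, we can exactly encode some $\widetilde G$ with $\|\widetilde G-G\|\le\rho/(2\kappa^2)$, using normalization $\mathrm{poly}(\kappa)$ and $O(R\log(\kappa/\rho))$ rounds. The matrix $H$ has a two-round $(\kappa^2,0)$-encoding. Thus $B=I-H\widetilde G$ is exactly encoded, and $\|B\|\le\rho$. Finally,
$$\widetilde G\sum_{j<k}B^j=H^{-1}(I-B^k). \qquad ∎$$

## 4 Quantum Least Squares in Few Rounds

### 4.1 Block-encoding the solution operator

**Theorem 10 (Transformation, upper bound).** *Let $0<\delta\le1/14$. Then $T$ has an $(O(1),\delta)$-encoding with*
$$O\big(\min\{K,\ 1+(\xi/\delta)^{1/3}\}\,\log(1/\delta)\big)$$
*rounds. It makes $O(\alpha\log^2(\kappa/\delta))$ queries to $U_A$ and $O(\beta\log^2(\kappa/\delta))$ queries to $U_L$. If $\xi\le\delta/2$, two rounds suffice.*

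*Proof.* The last claim is Lemma 7. In general, set $R=\max\{3,(30\xi/\delta)^{1/3}\}$. If $R\ge K$, use Lemma 8.

Otherwise, Lemma 4 gives $\|\widehat T-T\|\le\delta/2$. Encode the five terms of $\widehat T$ by Lemma 6, with $\varepsilon$ a small constant multiple of $\delta$. This takes $O(R\log(1/\delta))$ rounds. Since $R<K$, each round makes $O((\alpha/R)\log(\kappa/\delta))$ queries to $U_A$ or $O((\beta/R)\log(\kappa/\delta))$ queries to $U_L$. ∎

### 4.2 Preparing the solution state

**Theorem 11 (State preparation, upper bounds).** *Let $0<p\le1$, $0<\delta\le1/2$ and $\Lambda=\log(\kappa/p\delta)$.*

1. *For every fixed $\omega>0$, the state can be prepared with $\mathrm{poly}(\kappa/p\delta)$ queries and $O(\min\{K,1+\xi^{1/3}\}\,(\kappa/p\delta)^\omega)$ rounds.*
2. *There is a constant $C$ such that, if $\log Q\ge C\Lambda^3$, the state can be prepared with at most $Q$ queries and*
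$$O\big(\Lambda^4\min\{K,\ 1+\xi^{1/4}+(\xi/\log Q)^{1/3}\}\big)$$
*rounds.*

*Proof.* Given a $(\Gamma,p\delta/2)$-encoding of $T$, run it on $O(\Gamma^2/p^2)$ copies of $b$ in parallel and keep a successful copy. This solves the task with at most one extra round. Lemma 8 then gives the bounds involving $K$.

For part 1, apply Lemma 9 with $k=\lceil1/\omega\rceil$ and $\rho=\min\{1/2,(p\delta/2\kappa)^{1/k}\}$, and multiply by $A^T$.

For part 2, fix $1\le\ell\le1+\xi^{1/4}$. Consider the data matrix $A/\ell$, with the penalty matrix obtained by stacking $L/\ell$ on $I$. The commutator of this pair is at most $\xi/\ell^4$. Apply Lemma 9 to it with $\rho=1/2$ and $k=O(\Lambda)$. This encodes
$$W=(I+H/\ell^2)^{-1}$$
to within any fixed power of $p\delta/\kappa$, with normalization $e^{O(\Lambda^2)}$ and $O((1+(\xi/\ell^4)^{1/3})\Lambda^2)$ rounds. By averaging with the adjoint, we may take the encoded matrix $\widetilde W$ to be Hermitian.

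The spectrum of $W$ lies in $[0,1-g]$, where $g=1/(\ell^2+1)$, and
$$H^{-1}=\ell^{-2}\big((I-W)^{-1}-I\big).$$
The spectrum of $\widetilde W$ lies in $[-1,1-g/2]$. Replacing $W$ by $\widetilde W$ changes $(I-W)^{-1}$ by at most $2g^{-2}\|W-\widetilde W\|$.

On $[-1,1-g/2]$, the Chebyshev series of $1/(1-w)$ reaches the required accuracy at degree $O(\ell\Lambda)$. The resulting polynomial is $O(1)$ on $[-1/2,1/2]$, so its coefficients have absolute sum $e^{O(\ell\Lambda)}$. Evaluate it as a linear combination of powers of $\widetilde W$. The normalization and the total number of queries are then $e^{O(\ell\Lambda^3)}$, and the number of rounds is
$$O\big((\ell+(\xi/\ell)^{1/3})\Lambda^3\big).$$
Choose $\ell=\min\{1+\xi^{1/4},\ \log Q/(C\Lambda^3)\}$. ∎

## 5 Lower Bounds for General $\ell_2$-Regularization

### 5.1 A conservation law

Let $\mathbb R^d$ have the orthonormal basis $e_*,e_1,\dots,e_n,g_1,\dots,g_D$, where $e_*$ is the all-zero basis state. Put $V=\mathrm{span}(e_1,\dots,e_n)$. Our instances are specified by a number $R\in[1,K/2]$ and two orthogonal projections $P,P'$ supported on $V$, with $Pe_1=e_1$. For a Haar-random orthogonal matrix $O$ fixing $e_*$, set
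$$A=O\,(RP)\,O^T,\qquad L=O\,(I+R^2P')^{1/2}\,O^T,\qquad b=Oe_1 .$$
Both matrices have norm at most $K$, and
$$\|[X,Y]\|=R^4\|[P,P']\|,\qquad\|Tb\|\ge\frac{R}{1+2R^2}\ge\frac1{2K}. \tag{5}$$

For $M=A/\alpha$ and $M=L/\beta$, we use the block-encoding
$$\begin{pmatrix}M&\sqrt{I-M^2}\\ \sqrt{I-M^2}&-M\end{pmatrix}.$$
The oracle $U_b$ exchanges $e_*$ and $b$ and fixes their orthogonal complement.

We may assume that the first register holds the $\mathbb C^d$ part of every query, and holds the output at the end. Every query then has the form $(O\otimes I)U_0(O^T\otimes I)$, with $U_0$ independent of $O$. We treat two settings together.

* **(S)** The initial state is fixed, and $U_b$ may be queried.
* **(T)** The initial state is $Oe_1\otimes|0\rangle$, and $U_b$ is not queried.

Let $\Phi(O)$ be the state at some moment of a circuit with at most $Q$ queries. For $w\in V$, define
$$S_{w,k}=g_kw^T-wg_k^T,\qquad\partial_{w,k}\Phi(O)=\frac{d}{ds}\Phi(Oe^{sS_{w,k}})\Big|_{s=0},\qquad\nu(w)^2=\mathbb E\,\|\partial_{w,k}\Phi\|^2 .$$
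The expectation is over $O$ and a uniform $k\in\{1,\dots,D\}$.

Informally, $\nu(w)^2$ counts the copies of $Ow$ that the algorithm holds. The next lemma is in the spirit of Aaronson's complexity-theoretic no-cloning theorem [17]. We prove it directly, because we need it for a quadratic form on all of $V$.

**Lemma 12 (Conservation).** *Let $\zeta^2=34Q^2/\sqrt D$.*

1. *$\nu^2$ is a positive semidefinite quadratic form on $V$, and $\nu(w)\le3Q\|w\|$. Initially, $\nu(w)\le|\langle w,e_1\rangle|$.*
2. *Consider a round that queries $U_A$, and let $w\in V$ be a unit eigenvector of $P$. In setting (S), assume also that $w\perp e_1$. Then $\nu(w)^2$ changes by at most $\zeta^2$ during the round. The same holds for $U_L$ and $P'$.*
3. *For a unit vector $w\in V$, the average probability of finding the first register in the state $Ow$ is at most $\nu(w)^2+\zeta^2$.*

*Proof.* The derivative is linear in $w$. For unit $w$, each query has derivative of norm at most $2$, and the initial state has derivative of norm at most $|\langle w,e_1\rangle|$. This proves part 1.

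Fix a unit vector $w$, and abbreviate $\partial=\partial_{w,k}$ and $S=S_{w,k}$. Pass to the moving frame $\Psi=(O^T\otimes I)\Phi$, and write $\Psi_v=(v^T\otimes I)\Psi$. Then
$$\partial\Phi=O(\partial\Psi+S\Psi),\qquad S\Psi=g_k\otimes\Psi_w-w\otimes\Psi_{g_k}.$$
In particular, $\|\partial\Psi\|\le4Q$. Expanding the square,
$$\|\partial\Phi\|^2=\|\partial\Psi\|^2+\|\Psi_w\|^2+\|\Psi_{g_k}\|^2+2\,\mathrm{Re}\big(\langle\partial\Psi_{g_k},\Psi_w\rangle-\langle\partial\Psi_w,\Psi_{g_k}\rangle\big).$$
Invariance of Haar measure permits integration by parts:
$$\mathbb E\langle\partial\Psi_{g_k},\Psi_w\rangle=-\mathbb E\langle\Psi_{g_k},\partial\Psi_w\rangle .$$
Moreover, $\mathbb E\|\Psi_{g_k}\|^2\le1/D$. By Cauchy–Schwarz,
$$\Big|\nu(w)^2-\mathbb E\|\partial\Psi\|^2-\mathbb E\|\Psi_w\|^2\Big|\le\frac{16Q}{\sqrt D}+\frac1D\le\frac{17Q}{\sqrt D}. \tag{6}$$
The probability in part 3 is $\mathbb E\|\Psi_w\|^2$, so part 3 follows.

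For part 2, input-independent unitaries do not change $\nu$. A query acts on $\Psi$ as the constant unitary $U_0$, so it preserves $\|\partial\Psi\|$. Under the hypotheses, $U_0$ commutes with $ww^T\otimes I$, so it also preserves $\|\Psi_w\|$. By (6), each query in the round changes $\nu(w)^2$ by at most $34Q/\sqrt D$. ∎

The proof uses only the form of the queries. It therefore still applies if an arbitrary singular value transformation of $A$ or of $L$ counts as one query.

### 5.2 A chain with small angles

Let $n=2m$ and $\theta>0$, and define
$$f_i=e_i+\theta(e_{i+1}-e_{i-1}),\qquad e_0=e_{n+1}=0 .$$
Let $P$ project onto the span of the $e_i$ with $i$ odd, and let $P'$ project onto the span of the $f_i$ with $i$ odd. Vectors $f_i,f_j$ with indices of opposite parity are orthogonal. Hence every $f_i$ is an eigenvector of $P'$.

**Lemma 13 (The solution on the chain).** *We have $\|[P,P']\|\le2\theta$. Let $h,u\in\mathbb R^m$ list the odd and the even coordinates of $O^TTb$. Then $\|h\|\le1/R$, and the following hold.*

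1. *If $m=1$ and $R\theta\le1$, then $|u_1|\ge R\theta/7$.*
2. *Let $0<\gamma\le1$, and define $\theta$ by $2\sinh(\gamma/2)(1+R^2)\theta=\sqrt{1+2R^2}$. Then $\Omega(1/R)\le\theta\le\sqrt2/(\gamma R)$, and*
$$\tfrac14\gamma e^{-\gamma j}\le|u_j|\le\tfrac32\gamma e^{-\gamma j}\qquad(1\le j\le m).$$

*Proof.* Let $(\nabla y)_j=y_j-y_{j+1}$ with $y_{m+1}=0$, so that $\|\nabla\|\le2$. In odd and even coordinates, the range of $P'$ consists of the vectors $(y,\theta\nabla y)$. Hence
$$P'(h,u)=(y,\theta\nabla y),\qquad\text{where}\quad(I+\theta^2\nabla^T\nabla)y=h+\theta\nabla^Tu .$$
The off-diagonal block of $P'$ thus has norm at most $2\theta$, which bounds the commutator. Since $AH^{-1}A^T\preceq I$, we have $R\|h\|=\|ATb\|\le1$.

The normal equations read $(1+R^2)h+R^2y=Re_1$ and $u=-R^2\theta\nabla y$. Eliminating $h$ and $u$ gives
$$\big((1+2R^2)I+(1+R^2)^2\theta^2\nabla^T\nabla\big)y=Re_1. \tag{7}$$
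For $m=1$, this yields $|u_1|=R^3\theta/(1+2R^2+(1+R^2)^2\theta^2)$. The denominator is at most $7R^2$, which proves part 1.

In part 2, the bounds on $\theta$ follow from its definition. Rows $2,\dots,m$ of (7) say that $y_{j-1}+y_{j+1}=2\cosh(\gamma)\,y_j$. So $y_j$ is proportional to $\sinh(\gamma(m+1-j))$. The first row fixes the constant, and we obtain
$$|u_j|=2\sinh(\gamma/2)\cdot\frac{R^3}{(1+R^2)\sqrt{1+2R^2}}\cdot\frac{\cosh(\gamma(m+\frac12-j))}{\cosh(\gamma(m+\frac12))}.$$
The three factors lie in $[\gamma,1.05\gamma]$, $[1/\sqrt{12},1/\sqrt2]$ and $[e^{-\gamma j},2e^{-\gamma j}]$, respectively. ∎

The algorithm advances along this chain by only $O(\theta)$ sites per round. We show this with exponential weights, as in Combes–Thomas estimates [18].

**Lemma 14 (Slow propagation).** *Suppose that $\theta\le1/6$ and $2^{n+1}\zeta\le\theta$. Let $z_0=24Q$ in setting (S) and $z_0=2$ in setting (T). After $r$ rounds, the average probability of finding $Oe_i$ is at most $2\cdot4^{-i}z_0^2\,e^{20\theta r}$.*

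*Proof.* Put
$$z=\max\{z_0,\max_i2^i\nu(e_i)\},\qquad z'=\max\{z_0,\max_i2^i\nu(f_i)\}.$$
Initially $z=z_0$. Since $\nu$ is a seminorm,
$$|\nu(f_i)-\nu(e_i)|\le\theta\big(\nu(e_{i-1})+\nu(e_{i+1})\big).$$
So $|z-z'|\le3\theta z$ at all times.

Lemma 12(2) covers all the $e_i$ and $f_i$, except for $e_1,f_1,f_2$ in setting (S). By Lemma 12(1), the terms belonging to these three never exceed $z_0$. Thus a round that queries $U_A$ increases $z$ by at most $2^n\zeta\le\theta z$. A round that queries $U_L$ increases $z'$ by at most $2^{n+1}\zeta\le\theta z'$.

In either case, $z$ grows by a factor of at most $(1+3\theta)(1+\theta)/(1-3\theta)\le e^{10\theta}$. Lemma 12(3) finishes the proof. ∎

### 5.3 Block-encoding the solution operator

**Theorem 15 (Transformation, lower bounds).** *Fix a constant $\Gamma\ge1$, and let $0<\delta\le1/14$ and $Q\ge2$. There is $d_0=\mathrm{poly}(Q,K,1/\delta)$ such that the following holds for $N=d\ge d_0$. Suppose that a circuit with at most $Q$ queries and $r$ rounds is a $(\Gamma,\delta)$-encoding of $T$ for all inputs satisfying the promise. Then:*

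1. *$r=\Omega(\min\{K,\ 1+(\xi/\delta)^{1/3}\})$.*
2. *If $K\ge18$ and $\xi\ge3^7$, then $r=\Omega(\min\{K,\xi^{1/3}\}\log(1/\delta))$.*
3. *The circuit makes $\Omega(\alpha)$ queries to $U_A$ and $\Omega(\beta)$ queries to $U_L$. This part holds for every $N=d$, even when $\xi=0$.*

*Proof.* We run the circuit in setting (T).

**Part 1.** Let $R=\min\{K/2,(\xi/28\delta)^{1/3}\}$. If $R<1$, the claim is trivial. Otherwise, use the chain with $m=1$ and $\theta=14\delta/R$. The commutator is at most $2R^4\theta\le\xi$, and Lemma 13 gives $|u_1|\ge2\delta$. The circuit must therefore produce $Oe_2$ with probability at least $(\delta/\Gamma)^2$.

Choose $D$ so that $\zeta\le\theta/Q$. We may assume $r\le Q$. The trace of $\nu^2$ on $V$ starts at $1$ and changes by at most $2\zeta^2$ per round, so $\nu(e_1)\le2$ between rounds. Since $f_2=e_2-\theta e_1$, we get $|\nu(f_2)-\nu(e_2)|\le2\theta$.

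By Lemma 12(2), each round increases $\nu(e_2)$ by at most $4\theta+2\zeta\le6\theta$. Lemma 12(3) now gives $\delta/\Gamma\le7\theta r$, that is, $r\ge R/(98\Gamma)$.

**Part 2.** By part 1, we may assume that $\delta$ is small in terms of $\Gamma$. Use Lemma 13(2) with
$$R=\min\{K/2,(\xi/3)^{1/3}\}\ge9,\qquad\gamma=1,\qquad m=\lfloor\ln(1/8\delta)\rfloor .$$
Then $\theta\le\sqrt2/R\le1/6$, and the commutator is at most $3R^3\le\xi$. Also $|u_m|\ge e^{-m}/4\ge2\delta$. So $Oe_{2m}$ is produced with probability at least $e^{-2m}/(64\Gamma^2)$.

Lemma 14 applies with $D=\mathrm{poly}(Q,K,1/\delta)$, and bounds this probability by $8\cdot16^{-m}e^{20\theta r}$. Hence $e^{20\theta r}\ge2^m/(512\Gamma^2)$, which gives $r=\Omega(Rm)$.

**Part 3.** This is the hybrid argument [19]. Take $(A,L)$ equal to $(0,I)$, $(I,I)$ and $(I,2I)$. Then $T$ equals $0$, $I/2$ and $I/5$, respectively. The first two inputs differ only in $U_A$, by $O(1/\alpha)$ in norm. The last two differ only in $U_L$, by $O(1/\beta)$. In both cases, the two circuits must differ by $\Omega(1/\Gamma)$. ∎

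For $K\ge18$ and $\xi\ge K^3$, Theorems 10 and 15 agree up to a constant factor, at $\Theta(K\log(1/\delta))$ rounds.

### 5.4 Preparing the solution state

**Theorem 16 (State preparation, lower bound).** *Let $p\le1/(2K)$, $\delta\le1/2$ and $Q\ge2$. There is $d_0=\mathrm{poly}(Q,K)$ such that, for $N=d\ge d_0$, every circuit that solves the state preparation task with at most $Q$ queries has*
$$r=\Omega\big(\min\{K,\ \xi^{1/4}+(\xi/\log Q)^{1/3}\}\big)$$
*rounds.*

*Proof.* We work in setting (S). By (5), our instances satisfy the norm promise. If the solution state has weight at least $3/4$ on a subspace, then the output lies in that subspace with probability at least $\frac12(\frac34-\frac12)=\frac18$.

**The fourth root.** Let $R=\min\{K/2,\xi^{1/4}\}$. We show that $r=\Omega(R)$, and may assume $R\ge64$. Put $k=\lfloor R/32\rfloor$ and $n=8k$. Following [14], split the edges $v_i=(e_i-e_{i+1})/\sqrt2$ of a path between the two inputs:
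$$P=e_1e_1^T+\sum_{i<n,\ i\text{ even}}v_iv_i^T,\qquad P'=\sum_{i<n,\ i\text{ odd}}v_iv_i^T .$$
The commutator is at most $R^4\le\xi$.

Rows $2,\dots,n$ of the normal equations show that coordinate $i$ of the solution is proportional to $\cosh(\gamma(n+\frac12-i))$, where $2\sinh(\gamma/2)=\sqrt2/R$. Since $\gamma n\le\sqrt2/4$, all coordinates agree within a factor of $1.07$. So those with $i>k$ carry weight at least $3/4$.

Let $V_i=\mathrm{span}(e_i,\dots,e_n)$, and let $\tau_j$ be the trace of $\nu^2$ on $V_{j+2}$ after $j$ rounds. Then $\tau_0=0$. For $j\ge1$, one of $V_{j+1}$ and $V_{j+2}$ is invariant under the projection belonging to round $j$, and it is orthogonal to $e_1$. Applying Lemma 12(2) to an orthonormal eigenbasis of this subspace gives $\tau_j\le\tau_{j-1}+n\zeta^2$.

If $r<k$, Lemma 12(3) therefore bounds the probability of $OV_{k+1}$ by $n^2\zeta^2$. This is below $1/8$ for a suitable $D=\mathrm{poly}(Q,K)$. Hence $r\ge k=\Omega(R)$.

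**The cube root.** Now set
$$\ell=\lceil\log_2Q\rceil+6,\qquad m=1100\,\ell,\qquad R=\min\{K/2,(\xi/3m)^{1/3}\}.$$
Again we show that $r=\Omega(R)$. If $R<9m$, then $\xi\ge3mR^3\ge R^4/3$, and the previous case gives the claim.

Otherwise, use Lemma 13(2) with $\gamma=1/m$. Then $\theta\le\sqrt2m/R\le1/6$, and the commutator is at most $3mR^3\le\xi$. The squared norm of the solution is at least $e^{-2}/(16m)$. Its coordinates with $i\le2\ell$ contribute at most
$$\frac1{R^2}+\frac{9\ell}{4m^2}\le\frac{2.27\,\ell}{m^2},$$
which is less than a quarter of that. So the output must lie in $OV_{2\ell+1}$ with probability at least $1/8$.

Since $2^n=\mathrm{poly}(Q)$, Lemma 14 applies with $D=\mathrm{poly}(Q,K)$. Summing its bound over $i>2\ell$ gives
$$\tfrac18\le384\,Q^2\,16^{-\ell}e^{20\theta r}.$$
As $4^\ell\ge4096\,Q^2$, we obtain $e^{20\theta r}\ge4^\ell$. Therefore $r=\Omega(\ell/\theta)=\Omega(R)$. ∎

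## 6 Future Directions

A factor of up to $\log(1/\delta)$ separates Theorems 10 and 15 when $\xi$ is much smaller than $K^3$. Combining several clipping levels might remove it. For state preparation, we match the lower bound within polylogarithmic factors only above a quasi-polynomial query budget. We do not know whether a polynomial budget is enough.

Our lower bounds are for black-box block-encodings, and we have not optimized the polynomial relating the dimension to the number of queries. The conservation law relies on continuous rotations of the input, so the sparse access model would need a different argument.

Finally, regularized generalized least squares has a third input, the covariance matrix. It would be interesting to know which commutators govern the number of rounds there, and with what exponents.

## References

[1] S. Chakraborty, A. Morolia and A. Peduri. Quantum regularized least squares. *Quantum* 7 (2023). arXiv:2206.13143.

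[2] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. STOC 2019. Numbering follows arXiv:1806.01838.

[3] Z. M. Rossi and I. L. Chuang. Multivariable quantum signal processing (M-QSP): prophecies of the two-headed oracle. *Quantum* 6, 811 (2022).

[4] Y. Borns-Weil, T. Saffat and Z. Stier. A quantum algorithm for functions of multiple commuting Hermitian matrices. arXiv:2302.11139.

[5] M. Jing, X. Wang, Z. Yu and L. Zhang. Multivariate quantum signal processing with optimal query complexity. arXiv:2610.03393.

[6] Multivariate quantum signal processing on commuting Hermitian operators. arXiv:2612.38137.

[7] G. H. Low. Multivariate quantum signal processing. arXiv:2610.01125.

[8] D. An, D. Dong, C. Shao, Y. Zhang and C. Zhao. Transducer-based linear combination of unitaries: theory and applications. arXiv:2609.40073.

[9] A. M. Childs, Y. Su, M. C. Tran, N. Wiebe and S. Zhu. Theory of Trotter error with commutator scaling. *Phys. Rev. X* 11, 011020 (2021).

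[10] A. R. Mazumder, J. D. Watson and S. Wang. Resource-efficient quantum eigenvalue transform with commutator scaling. arXiv:2608.13862.

[11] Y. Tong, D. An, N. Wiebe and L. Lin. Fast inversion, preconditioned quantum linear system solvers, fast Green's-function computation, and fast evaluation of matrix functions. *Phys. Rev. A* 104, 032422 (2021).

[12] O. B. Widlund. On the rate of convergence of an alternating direction implicit method in a noncommutative case. *Math. Comp.* 20, 500–515 (1966).

[13] Q. Wang and Z. Zhang. Tight quantum depth lower bound for solving systems of linear equations. arXiv:2407.06012.

[14] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS 2015.

[15] P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT* 13, 217–232 (1973).

[16] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

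[17] S. Aaronson. Quantum copy-protection and quantum money. CCC 2009.

[18] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.* 34, 251–270 (1973).

[19] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1510–1523 (1997).
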